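# An explicit method with residual vectors for the fixed point and split inclusion problems in Banach spaces whose duality mapping is a homeomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a fixed point of a Bregman relatively nonexpansive mapping $T$ that also solves a split inclusion problem between Banach spaces $E_1$ and $E_2$. Assuming that a solution exists, we give an explicit Halpern-type method with residual vectors $\epsilon_n\to u$ that converges strongly to the generalized projection of $u$ onto the solution set whenever the duality mapping of $E_1$ is a homeomorphism. The space $E_2$ may be any reflexive space, or any Banach space if its operator is a subdifferential. The stepsizes use neither the operator norm nor a geometric constant. The method stores one half-space per iteration, but needs no such storage if $E_1$ is uniformly convex or $T$ is absent. The condition on $E_1$ is optimal: among smooth spaces it is necessary for this convergence property, for every method that reads the residual vectors one at a time. We also treat countable families and semigroups.

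**Keywords** Split inclusion problem · Relatively nonexpansive mapping · Duality mapping · Strong convergence · Banach spaces

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 46B20

## 1 Introduction

Let $E_1$ and $E_2$ be real Banach spaces, $B_i:E_i\rightrightarrows E_i^*$ ($i=1,2$) maximal monotone operators, and $A:E_1\to E_2$ a bounded linear operator. The *split inclusion problem* (SIP), studied in Hilbert spaces by Moudafi (2011) and Byrne et al. (2012), asks for a point of
$$\Gamma:=\{x\in E_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.\tag{1.1}$$
Two cases are classical.

- For $B_1=\partial f$ and $B_2=\partial g$, one seeks a minimizer of $f$ that $A$ maps to a minimizer of $g$.
- For normal cones $B_1=N_C$ and $B_2=N_Q$, one obtains the split feasibility problem $x\in C$, $Ax\in Q$ of Censor and Elfving (1994).

Given also a Bregman relatively nonexpansive mapping $T:E_1\to E_1$, we consider the problem
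$$\text{find } x^*\in\Omega:=F(T)\cap\Gamma.\tag{1.2}$$
The notation is recalled in Sect. 2. For the fixed point problem alone, Nilsrakoo and Saejung (2011) adapted the iteration of Halpern (1967) as follows.

**Theorem 1.1** *Let $E$ be uniformly convex and uniformly smooth, let $J=J_2^E$, and let $T:E\to E$ be relatively nonexpansive. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$ and satisfy*

(C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $\inf_n\beta_n\gamma_n>0$.

*Then $u_{n+1}=J^{-1}(\alpha_nJu+\beta_nJu_n+\gamma_nJTu_n)$ converges strongly to $\Pi_{F(T)}u$.*

Cholamjiak et al. (2019) treated (1.2) and replaced the anchor $u$ by a convergent sequence of *residual vectors*.

**Theorem 1.2** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, $J=J_p^{E_1}$, $\Omega\ne\emptyset$ and $\epsilon_n\to u$. Let $R=(J+\lambda_1B_1)^{-1}J$, let $Q$ be the metric resolvent of $\lambda_2B_2$, where $\lambda_1,\lambda_2>0$, and let $\alpha_n,\beta_n,\gamma_n$ be as in Theorem 1.1. With $w_n=(I-Q)Au_n$, define*
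$$\begin{cases}x_n=RJ^{-1}\big(Ju_n-s_nA^*J_p^{E_2}w_n\big),\\ u_{n+1}=J^{-1}\big(\alpha_nJ\epsilon_n+\beta_nJx_n+\gamma_nJTx_n\big).\end{cases}\tag{1.3}$$
*Suppose that $\{s_n\}$ is bounded and that, for some $\varepsilon>0$,*
$$\varepsilon\le s_n\le\Big(\frac{q\|w_n\|^p}{\kappa_q\|A^*J_p^{E_2}w_n\|^q}-\varepsilon\Big)^{1/(q-1)}\quad\text{whenever }w_n\neq0,\tag{1.4}$$
*where $\kappa_q$ is the $q$-uniform smoothness coefficient of $E_1^*$. Then $x_n$ and $u_n$ converge strongly to $\Pi_\Omega u$.*

The same class of spaces is used in the later inertial methods of Zhou et al. (2020) and Promkam et al. (2023). For linear equations, Schöpfer et al. (2006) allow an arbitrary range space but keep the domain uniformly convex. Halpern-type results stated in reflexive spaces, such as Suantai et al. (2012), assume a Bregman function that is totally convex on bounded sets, which is again a uniform hypothesis.

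Uniformity has been removed for shrinking projection methods for fixed point problems. Kimura and Takahashi (2009) work in reflexive, strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm; see also Zhou and Gao (2009). These methods are not explicit, since each step projects onto an intersection of more and more half-spaces. The explicit methods for (1.2) known to us all rely on uniform convexity.

In this work we determine the smooth spaces $E_1$ in which the conclusion of Theorem 1.2 can be attained.

1. An explicit method attains it whenever $J_p^{E_1}$ is a homeomorphism and either $E_2$ is reflexive or $B_2$ is a subdifferential (Theorem 3.5). The assumptions on $T$, $\Omega$ and $\epsilon_n$ are unchanged. Neither $\|A\|$ nor $\kappa_q$ is used, and the resolvents may have a fixed relative error. The half-spaces produced by $T$ are stored unless $E_1$ is uniformly convex.
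2. In particular, every consistent SIP between reflexive spaces is solved explicitly and without storage, after an equivalent renorming of $E_1$ (Corollary 3.6).
3. In every other smooth space, the conclusion fails for all methods that read the residual vectors one at a time, already for some hyperplane $\Omega$ (Theorem 5.1).
4. A new method is needed: (1.3) can fail in a space whose duality mapping is a homeomorphism (Example 5.3).

Several ingredients are borrowed. Choosing the farthest half-space goes back to Agmon (1954), and Barros et al. (2026) study Halpern iterations in $\mathbb R^n$ whose progress is measured by the largest violation. Backtracking is due to Armijo (1966). Separation by inexact resolvents with a relative error is due to Solodov and Svaiter (1999). Keeping old half-spaces comes from the shrinking projection method of Takahashi et al. (2008).

What we add is a single backtracking factor that controls the feasibility step, the anchoring step, and the speed at which the anchoring weights decrease. A finite-length argument, of the kind familiar from trust-region methods, then lets continuity of $J^{-1}$ replace uniform continuity.

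## 2 Preliminaries

Fix $p,q\in(1,\infty)$ with $1/p+1/q=1$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The *duality mapping* of a real Banach space $E$ is the subdifferential of $\frac1p\|\cdot\|^p$, namely
$$J_p^E(x)=\{\xi\in E^*:\ \langle\xi,x\rangle=\|x\|^p,\ \|\xi\|=\|x\|^{p-1}\}.$$
It is single-valued exactly when $E$ is smooth. It is a bijection onto $E^*$ exactly when $E$ is smooth, strictly convex and reflexive, and then its inverse is $J_q^{E^*}$ (Cioranescu 1990).

**Definition 2.1** The space $E$ has *property* (J) if $J_p^E$ is single-valued and is a homeomorphism of $E$ onto $E^*$ for the norm topologies.

Property (J) does not depend on $p$. It holds if and only if the norms of $E$ and $E^*$ are Fréchet differentiable away from the origin, so these are the spaces used by Kimura and Takahashi (2009). Every uniformly convex and uniformly smooth space has (J). Every reflexive space has an equivalent norm with (J), since it can be renormed so that both the norm and its dual are locally uniformly convex (Deville et al. 1993).

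For smooth $E$ write $J=J_p^E$ and
$$V_p(\xi,z)=\tfrac1q\|\xi\|^q-\langle\xi,z\rangle+\tfrac1p\|z\|^p,\qquad D_p(x,z)=V_p(Jx,z).$$
The *Bregman distance* $D_p$ is nonnegative, and
$$D_p(x,z)\ge\tfrac1q\|x\|^p-\|x\|^{p-1}\|z\|.\tag{2.1}$$
Let $C$ be nonempty, closed and convex. A point $z\in C$ minimizes $D_p(x,\cdot)$ on $C$ if and only if
$$\langle Jx-Jz,y-z\rangle\le0\quad\text{for all }y\in C.\tag{2.2}$$
When the minimizer exists and is unique, it is the *generalized projection* $\Pi_Cx$.

Suppose now that $J$ is bijective. Then $\Pi_C$ is everywhere defined, and $D_p(x,z)=0$ only for $x=z$. The function $V_p(\cdot,z)$ is convex with gradient $J^{-1}\xi-z$ at $\xi$, so
$$V_p(\xi,z)\le V_p(\xi-\eta,z)+\langle\eta,J^{-1}\xi-z\rangle\qquad(\xi,\eta\in E^*).\tag{2.3}$$

**Lemma 2.2** *Let $E$ have* (J).

(i) *$D_p(x_n,z)\to0$ if and only if $x_n\to z$.*

(ii) *If $E$ is uniformly convex, $\{x_n\}$ and $\{y_n\}$ are bounded, and $D_p(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

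*Proof* (i) If $x_n\to z$, use the continuity of $J$. Conversely, let $t>0$ and $\|y\|\le1$. Young's inequality for $\langle Jx_n,z+ty\rangle$ and convexity give
$$t\langle Jx_n,y\rangle\le D_p(x_n,z)+\tfrac1p\|z+ty\|^p-\tfrac1p\|z\|^p\le D_p(x_n,z)+t\langle J(z+ty),y\rangle.$$
Hence
$$\|Jx_n-Jz\|\le t^{-1}D_p(x_n,z)+\sup_{\|y\|\le1}\|J(z+ty)-Jz\|.$$
Letting $n\to\infty$ and then $t\to0$ gives $Jx_n\to Jz$, and so $x_n\to z$.

(ii) By Xu (1991, Theorem 2), for each ball there is a continuous strictly increasing $\omega$ with $\omega(0)=0$ such that
$$\big\|\tfrac{x+y}2\big\|^p\le\tfrac12\|x\|^p+\tfrac12\|y\|^p-\omega(\|x-y\|)$$
on that ball. The left side is at least $\|x\|^p+\frac p2\langle Jx,y-x\rangle$. Therefore $\omega(\|x-y\|)\le\frac p2D_p(x,y)$. □

A *half-space* is a nonempty set $H=\{z:\langle a,z\rangle\le b\}$; we allow $H=E$. If $x\notin H$, then $\operatorname{dist}(x,H)=(\langle a,x\rangle-b)/\|a\|$, and the *unit normal* $e=a/\|a\|$ satisfies
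$$\langle e,x-z\rangle\ge\operatorname{dist}(x,H)\quad\text{for all }z\in H.\tag{2.4}$$

For $T:E\to E$, let $F(T)$ be its fixed point set. Let $\widehat F(T)$ consist of the weak limits of sequences $\{x_n\}$ with $x_n-Tx_n\to0$. The mapping is *Bregman relatively nonexpansive* (for $p=2$, *relatively nonexpansive*) if

(R1) $F(T)=\widehat F(T)\ne\emptyset$;

(R2) $D_p(Tx,z)\le D_p(x,z)$ for all $x\in E$ and $z\in F(T)$.

For any self-mapping $T$ of a space with (J), the set
$$H(T,x):=\{z:D_p(Tx,z)\le D_p(x,z)\}=\big\{z:\langle Jx-JTx,z\rangle\le\tfrac1q(\|x\|^p-\|Tx\|^p)\big\}$$
is a half-space, and the distance formula gives
$$D_p(Tx,x)=\|Jx-JTx\|\operatorname{dist}(x,H(T,x)).\tag{2.5}$$
Note that $x\in H(T,x)$ only if $Tx=x$. Thus (R2) implies that $F(T)=\bigcap_xH(T,x)$ is closed and convex.

We use two standard facts about a maximal monotone operator $B$ on any Banach space. The set $B^{-1}(0)$ is closed and convex, and
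$$c_j\in By_j,\quad y_j\rightharpoonup y,\quad c_j\to0\quad\Longrightarrow\quad0\in By.\tag{2.6}$$

**Definition 2.3** Let $B:E\rightrightarrows E^*$ be maximal monotone, $\lambda>0$, $\sigma\in(0,1]$ and $w\in E$. We call $(y,c)$ a *$\sigma$-resolvent pair* of $\lambda B$ at $w$ if
$$c\in\lambda By,\qquad\langle c,w-y\rangle\ge\sigma\Big(\tfrac1p\|w-y\|^p+\tfrac1q\|c\|^q\Big).\tag{2.7}$$

For $\sigma=1$ the inequality says that $c\in J_p^E(w-y)$, so $y$ is a value of the *metric resolvent*. A smaller $\sigma$ permits a relative error. The next lemma collects known existence results; its second case is a form of the density property of subdifferentials in Simons and Wang (2015).

**Lemma 2.4** *A $\sigma$-resolvent pair exists at every $w\in E$ if either*

(i) *$E$ is reflexive, or*

(ii) *$\sigma<1$ and $B=\partial g$ for a proper lower semicontinuous convex function $g$.*

*Proof* (i) The maximal monotone operator $J_p^E(\cdot-w)$ has full domain, so $G=\lambda B+J_p^E(\cdot-w)$ is maximal monotone (Rockafellar 1970, Theorem 1). Fix $c_0\in\lambda By_0$. For $m\in Gy$,
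$$\langle m,y-y_0\rangle\ge\langle c_0,y-y_0\rangle+\|y-w\|^p-\|y-w\|^{p-1}\|w-y_0\|.$$
So $G^{-1}$ is bounded on bounded sets. A maximal monotone operator on a reflexive space with this property is surjective (Zeidler 1990, Chap. 32). A zero of $G$ gives a pair with $\sigma=1$.

(ii) If $0\in Bw$, take $(w,0)$. Otherwise let $N(y,c)$ be the bracket in (2.7). By (2.6), $N\ge\nu$ on the graph of $\lambda B$ for some $\nu>0$.

The function $\psi=\lambda g+\frac1p\|w-\cdot\|^p$ is coercive and bounded below. Ekeland's variational principle gives a bounded sequence $\{y_j\}$ and $\eta_j\in\partial\psi(y_j)$ with $\eta_j\to0$. By the sum rule, $c_j:=\zeta_j+\eta_j\in\lambda By_j$ for some $\zeta_j\in J_p^E(w-y_j)$. Since $N(y_j,\zeta_j)=\langle\zeta_j,w-y_j\rangle$ and the sequences are bounded,
$$N(y_j,c_j)-\langle c_j,w-y_j\rangle\to0.$$
For large $j$ this difference is at most $(1-\sigma)\nu\le(1-\sigma)N(y_j,c_j)$, which is (2.7). □

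**Lemma 2.5** *Let $A:X\to Y$ be a bounded linear operator between Banach spaces, let $B$ be maximal monotone on $Y$, and suppose that $Z=\{z:0\in B(Az)\}\neq\emptyset$. Let $(y_j,c_j)$ be a $\sigma$-resolvent pair of $\lambda B$ at $Av_j$, and put*
$$L_j=\{z\in X:\langle c_j,Az-y_j\rangle\le0\}.$$
*Then $Z\subset L_j$. If $\operatorname{dist}(v_j,L_j)\to0$, then $Av_j-y_j\to0$; if moreover $v_j\rightharpoonup v$, then $v\in Z$.*

*Proof* The inclusion follows from monotonicity. Put $N_j=\frac1p\|Av_j-y_j\|^p+\frac1q\|c_j\|^q$. For $z\in L_j$,
$$\sigma N_j\le\langle c_j,Av_j-y_j\rangle\le\langle c_j,Av_j-Az\rangle\le(qN_j)^{1/q}\|A\|\|v_j-z\|.$$
Thus $\sigma N_j^{1/p}\le q^{1/q}\|A\|\operatorname{dist}(v_j,L_j)$. If the distance tends to $0$, then $Av_j-y_j\to0$ and $c_j\to0$. If also $v_j\rightharpoonup v$, then $y_j\rightharpoonup Av$, and (2.6) applies. □

**Lemma 2.6** (Xu 2002) *Let $r_n\ge0$ satisfy $r_{n+1}\le(1-\alpha_n)r_n+\alpha_n\delta_n$, where $\alpha_n\in[0,1]$, $\sum_n\alpha_n=\infty$ and $\limsup_n\delta_n\le0$. Then $r_n\to0$.*

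## 3 The algorithm and its strong convergence

We work under the following assumptions.

- **(A1)** $E_1$ has property (J). We write $J=J_p^{E_1}$.
- **(A2)** $B_1,B_2$ are maximal monotone, $A$ is bounded and linear, $\lambda_1,\lambda_2>0$, and $\sigma\in(0,1]$.
- **(A3)** Either $E_2$ is reflexive, or $\sigma<1$ and $B_2$ is the subdifferential of a proper lower semicontinuous convex function.
- **(A4)** The residual vectors $\epsilon_n\in E_1$ converge strongly to $u$.
- **(A5)** $T:E_1\to E_1$ is Bregman relatively nonexpansive, and $\Omega=F(T)\cap\Gamma\neq\emptyset$.

**Algorithm 3.1** Choose $u_1\in E_1$, numbers $\ell,\mu\in(0,1)$, and $\{a_k\}\subset(0,1)$ with $a_k\to0$ and $\sum_ka_k=\infty$. Put $t_1=1$. Fix one of the rules

(a) $\mathcal M_n=\{H(T,u_k):1\le k\le n\}$;

(b) $\mathcal M_n=\{H(T,u_n)\}$.

Given $u_n$ and $t_n$, proceed as follows.

*Step 1.* Take $\sigma$-resolvent pairs $(x_n,b_n)$ of $\lambda_1B_1$ at $u_n$ and $(y_n,c_n)$ of $\lambda_2B_2$ at $Au_n$. Put
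$$K_n=\{z:\langle b_n,z-x_n\rangle\le0\},\qquad L_n=\{z:\langle c_n,Az-y_n\rangle\le0\},\qquad\mathcal H_n=\{K_n,L_n\}\cup\mathcal M_n.$$

*Step 2.* Let $\rho_n=\max_{H\in\mathcal H_n}\operatorname{dist}(u_n,H)$. Let $e_n$ be the unit normal of a half-space attaining the maximum, with $e_n=0$ if $\rho_n=0$. Put
$$\theta_n=a_{\lfloor t_n\rfloor},\qquad d_n=\theta_n(J\epsilon_n-Ju_n)-\rho_n^{p-1}e_n.$$

*Step 3.* Let $h_n$ be the largest $h\in\{\ell,\ell^2,\dots\}$ such that
$$\|J^{-1}(Ju_n+hd_n)-u_n\|\le\mu\max\{\rho_n,\theta_n^{q-1}\}.\tag{3.1}$$
Set $u_{n+1}=J^{-1}(Ju_n+h_nd_n)$ and $t_{n+1}=t_n+h_n$.

The pairs in Step 1 exist by Lemma 2.4. By Lemma 2.5 and (R2), every member of $\mathcal H_n$ contains the closed convex set $\Omega$. The distances in Step 2 have a closed form. Step 3 terminates because $J^{-1}$ is continuous and $\theta_n>0$, and its trials require no new evaluation of $A$, $T$ or a resolvent. With $\alpha_n:=h_n\theta_n\in(0,1)$, the update reads
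$$Ju_{n+1}=\alpha_nJ\epsilon_n+(1-\alpha_n)Ju_n-h_n\rho_n^{p-1}e_n.\tag{3.2}$$

In the next three lemmas, $C$ is any nonempty closed convex set contained in every member of every $\mathcal H_n$. Nothing else about the half-spaces is used.

**Lemma 3.2** *For $z\in C$,*
$$D_p(u_{n+1},z)\le(1-\alpha_n)D_p(u_n,z)+\alpha_n\delta_n(z),\tag{3.3}$$
*where*
$$\delta_n(z)=\langle J\epsilon_n-Jz,u_{n+1}-z\rangle+\theta_n^{q-1}-(1-\mu)\frac{\rho_n^p}{\theta_n}.$$
*The sequences $\{u_n\}$ and $\{d_n\}$ are bounded.*

*Proof* By (2.4), $\langle e_n,u_n-z\rangle\ge\rho_n$. From (3.1) and $(q-1)p=q$ we obtain
$$\rho_n^{p-1}\langle e_n,u_{n+1}-z\rangle\ge\rho_n^p-\mu\max\{\rho_n,\theta_n^{q-1}\}^p\ge(1-\mu)\rho_n^p-\theta_n^q.\tag{3.4}$$
Apply (2.3) with $\xi=Ju_{n+1}$ and $\eta=\alpha_n(J\epsilon_n-Jz)-h_n\rho_n^{p-1}e_n$. By (3.2), $\xi-\eta=\alpha_nJz+(1-\alpha_n)Ju_n$. Convexity of $V_p(\cdot,z)$ therefore gives
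$$D_p(u_{n+1},z)\le(1-\alpha_n)D_p(u_n,z)+\langle\eta,u_{n+1}-z\rangle.$$
Together with (3.4) and $h_n=\alpha_n/\theta_n$, this proves (3.3).

Let $M=\sup_n\|J\epsilon_n-Jz\|$. By (2.1),
$$M':=\sup_{x\in E_1}\big\{M\|x-z\|+1-\tfrac12D_p(x,z)\big\}<\infty.$$
Then $\delta_n(z)\le\frac12D_p(u_{n+1},z)+M'$, so
$$\big(1-\tfrac{\alpha_n}2\big)D_p(u_{n+1},z)\le(1-\alpha_n)D_p(u_n,z)+\tfrac{\alpha_n}2\cdot2M'.$$
Hence $D_p(u_{n+1},z)\le\max\{D_p(u_n,z),2M'\}$. By induction and (2.1), $\{u_n\}$ is bounded. Since $\rho_n\le\|u_n-z\|$, so is $\{d_n\}$. □

The factors $h_n$ need not be bounded away from zero. The following lemma shows that the method nevertheless cannot stall.

**Lemma 3.3** *We have $t_n\to\infty$, $\theta_n\to0$ and $\sum_n\alpha_n=\infty$.*

*Proof* Suppose that $\sum_nh_n<\infty$. Then $\{t_n\}$ is bounded, so $\theta_n$ takes finitely many values and $\theta:=\min_n\theta_n>0$. By Lemma 3.2,
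$$\sum_n\|Ju_{n+1}-Ju_n\|=\sum_nh_n\|d_n\|<\infty.$$
Thus $Ju_n$ converges in norm to some $\xi$. For large $n$ we have $h_n<\ell$, so the trial value $h_n/\ell$ was rejected. Consequently
$$\big\|J^{-1}(Ju_n+\ell^{-1}h_nd_n)-J^{-1}(Ju_n)\big\|>\mu\theta^{q-1}.$$
Both arguments of $J^{-1}$ converge to $\xi$, which contradicts continuity at $\xi$. Hence $t_n\to\infty$ and $\theta_n\to0$.

For an integer $k\ge1$, let $m_k$ be the first $n$ with $t_n\ge k$. Since $h_n\le\ell$, we have $k\le t_{m_k}<k+\ell$. For $m_k\le n<m_{k+1}$ we have $\theta_n=a_k$, and the sum of these $h_n$ is $t_{m_{k+1}}-t_{m_k}>1-\ell$. Therefore $\sum_n\alpha_n\ge(1-\ell)\sum_ka_k=\infty$. □

**Lemma 3.4** *Suppose that, for every subsequence,*
$$u_{n_j}\rightharpoonup v\ \text{ and }\ \rho_{n_j}\to0\quad\Longrightarrow\quad v\in C.\tag{3.5}$$
*Then $u_n\to\Pi_Cu$.*

*Proof* Put $z=\Pi_Cu$. We claim that $\limsup_n\delta_n(z)\le0$. Otherwise $\delta_{n_j}(z)\ge\varepsilon>0$ along a subsequence, and by reflexivity we may assume that $u_{n_j}\rightharpoonup v$.

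The first two terms of $\delta_n(z)$ are bounded, so $\rho_{n_j}^p/\theta_{n_j}$ is bounded. Since $\theta_n\to0$, we get $\rho_{n_j}\to0$. Then $v\in C$ by (3.5), and $u_{n_j+1}\rightharpoonup v$ by (3.1). Continuity of $J$ gives $J\epsilon_n\to Ju$ in norm. Hence, by (2.2),
$$\varepsilon\le\limsup_j\delta_{n_j}(z)\le\langle Ju-Jz,v-z\rangle\le0,$$
a contradiction. Now (3.3) and Lemmas 3.3 and 2.6 give $D_p(u_n,z)\to0$. Lemma 2.2(i) finishes the proof. □

**Theorem 3.5** *Assume* (A1)–(A5). *Suppose that Algorithm 3.1 is run with rule* (a), *or that $E_1$ is uniformly convex and it is run with rule* (b). *Then $\{u_n\}$ and $\{x_n\}$ converge strongly to $x^*=\Pi_\Omega u$, and $y_n\to Ax^*$.*

*Proof* Apply Lemma 2.5 to $(I,B_1)$ and to $(A,B_2)$. Under either rule this gives
$$u_{n_j}\rightharpoonup v\ \text{ and }\ \rho_{n_j}\to0\quad\Longrightarrow\quad v\in\Gamma.\tag{3.6}$$

*Case 1: rule* (a). Put
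$$C=\Gamma\cap\bigcap_{k\ge1}H(T,u_k).$$
This closed convex set contains $\Omega$ and lies in every member of every $\mathcal H_n$. Let $u_{n_j}\rightharpoonup v$ and $\rho_{n_j}\to0$. For fixed $k$ and $n_j\ge k$,
$$\operatorname{dist}(u_{n_j},H(T,u_k))\le\rho_{n_j}.$$
The distance to a closed convex set is weakly lower semicontinuous, so $v\in H(T,u_k)$. With (3.6), this verifies (3.5). Therefore $u_n\to z:=\Pi_Cu$.

Since $z\in H(T,u_n)$ for every $n$,
$$D_p(Tu_n,z)\le D_p(u_n,z)\to0.$$
By Lemma 2.2(i), $Tu_n\to z$. Thus $z\in\widehat F(T)=F(T)$, and so $z\in\Omega$. As $z$ minimizes $D_p(u,\cdot)$ on the larger set $C$, it equals $\Pi_\Omega u$.

*Case 2: rule* (b), *with $E_1$ uniformly convex.* Take $C=\Omega$. By (R2) and (2.1), $\{Tu_n\}$ is bounded. Let $u_{n_j}\rightharpoonup v$ and $\rho_{n_j}\to0$. By (2.5),
$$D_p(Tu_{n_j},u_{n_j})\le\|Ju_{n_j}-JTu_{n_j}\|\,\rho_{n_j}\to0.$$
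Lemma 2.2(ii) and (R1) give $v\in F(T)$. With (3.6), this verifies (3.5), and so $u_n\to\Pi_\Omega u$.

In both cases $x^*\in K_n\cap L_n$, so the distances from $u_n$ to $K_n$ and $L_n$ tend to zero. Lemma 2.5 yields $u_n-x_n\to0$ and $Au_n-y_n\to0$. □

The set $\Gamma$ does not change under equivalent renorming, which gives the following result.

**Corollary 3.6** *Let $E_1,E_2$ be reflexive, assume* (A2) *and* (A4), *and let $\Gamma\ne\emptyset$. Give $E_1$ an equivalent norm with* (J). *Then Algorithm 3.1, run in this norm with $\mathcal M_n=\emptyset$, converges strongly to a solution of the SIP.*

*Proof* Take $T=I$ and rule (a). Every $H(I,u_k)$ equals $E_1$ and may be discarded. □

**Remark 3.7** In the setting of Theorem 1.2, the factors $h_n$ stay away from zero. Indeed, $p$-uniform convexity gives $\tau\|x-y\|^p\le\langle Jx-Jy,x-y\rangle$ for some $\tau>0$ (Xu 1991). So the left side of (3.1) is at most $(h\|d_n\|/\tau)^{q-1}$. With $M=1+\sup_n\|J\epsilon_n-Ju_n\|$, we have $\|d_n\|\le M\max\{\rho_n,\theta_n^{q-1}\}^{p-1}$. Hence
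$$h_n\ge\ell\min\{1,\tau\mu^{p-1}/M\}.$$
Moreover, if $\sigma=1$, $\rho_n>0$ and $L_n$ is selected, then
$$h_n\rho_n^{p-1}e_n=h_n\Big(\frac{\|Au_n-y_n\|^p}{\|A^*c_n\|^q}\Big)^{1/(q-1)}A^*c_n.$$
This step has the form in (1.4), with the computed factor $h_n$ in place of $(q/\kappa_q)^{1/(q-1)}$.

## 4 Convergence theorems for families of mappings

Lemmas 3.2–3.4 hold for any finite collections $\mathcal M_n$. A family of mappings therefore requires only a different choice of $\mathcal M_n$.

### 4.1 A countable family

The corresponding result of Cholamjiak et al. (2019, Theorem 4.3) assumes the AKTT-condition, a summability condition on consecutive mappings. No such relation is needed below. Repeated activation as in (a) is a standard device; Uba (2026) uses it in a shrinking projection method in uniformly convex and uniformly smooth spaces.

**Theorem 4.1** *Assume* (A1)–(A4). *Let $T_i:E_1\to E_1$ $(i\ge1)$, put $F=\bigcap_iF(T_i)$, and suppose that $\Omega:=F\cap\Gamma\ne\emptyset$ and*
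$$D_p(T_ix,z)\le D_p(x,z)\qquad(i\ge1,\ x\in E_1,\ z\in F).$$
*Run Algorithm 3.1 in one of the following settings.*

(a) *For each $i$, the relations $v_j\to v$ and $T_iv_j\to v$ imply $T_iv=v$. The collections are $\mathcal M_n=\{H(T_{i(k)},u_k):k\le n\}$, where $i(\cdot)$ takes every value infinitely often.*

(b) *$E_1$ is uniformly convex, $\widehat F(T_i)=F(T_i)$ for each $i$, and $\mathcal M_n=\{H(T_i,u_n):i\le n\}$.*

*Then $\{u_n\}$ and $\{x_n\}$ converge strongly to $\Pi_\Omega u$.*

*Proof* The set $F=\bigcap_{i,x}H(T_i,x)$ is closed and convex, and (3.6) still holds.

In setting (a), put $C=\Gamma\cap\bigcap_kH(T_{i(k)},u_k)$. The argument of Case 1 gives $u_n\to z=\Pi_Cu$ and $T_{i(n)}u_n\to z$. Restricting to the indices with $i(n)=i$ gives $T_iz=z$. Thus $z\in\Omega\subset C$, and $z=\Pi_\Omega u$.

In setting (b), let $u_{n_j}\rightharpoonup v$ and $\rho_{n_j}\to0$. For fixed $i$, the half-space $H(T_i,u_{n_j})$ belongs to $\mathcal H_{n_j}$ once $n_j\ge i$. The argument of Case 2 gives $v\in F(T_i)$. So Lemma 3.4 applies with $C=\Omega$.

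The assertion on $x_n$ follows from Lemma 2.5 as before. □

**Remark 4.2** The operator $B_1$ may also be accessed through the resolvent $R=(J+\lambda_1B_1)^{-1}J$ of Theorem 1.2. We have $Jx-JRx\in\lambda_1B_1(Rx)$ and $F(R)=B_1^{-1}(0)$. For $z\in F(R)$, monotonicity gives
$$D_p(x,z)-D_p(Rx,z)=D_p(x,Rx)+\langle Jx-JRx,Rx-z\rangle\ge0.$$
By (2.6) and the continuity of $J$, the mapping $R$ satisfies the closedness condition in (a). If $E_1$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets, and (2.6) gives $\widehat F(R)=F(R)$. One can therefore apply Theorem 4.1 with $T_1=T$, with $T_i=R$ for $i\ge2$, and with the zero operator in place of $B_1$.

### 4.2 A semigroup

Cholamjiak et al. (2019, Theorem 4.11) treat semigroups that are uniformly Lipschitzian and uniformly asymptotically regular. When the half-spaces are stored, continuity can replace both assumptions.

**Theorem 4.3** *Assume* (A1)–(A4). *Let $\{T_t\}_{t\ge0}$ be a semigroup of continuous self-mappings of $E_1$ such that $t\mapsto T_tx$ is continuous for each $x$. Let $F$ be its common fixed point set. Suppose that $\Omega:=F\cap\Gamma\ne\emptyset$ and that $D_p(T_tx,z)\le D_p(x,z)$ for all $t\ge0$, $x\in E_1$ and $z\in F$. Let $\{r_k\}$ list every positive rational infinitely often, and take*
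$$\mathcal M_n=\{H(T_{r_k},u_k):k\le n\}.$$
*Then $\{u_n\}$ and $\{x_n\}$ converge strongly to $\Pi_\Omega u$.*

*Proof* Continuity in $t$ gives $F=\bigcap_{r\in\mathbb Q,\,r>0}F(T_r)$. Apply Theorem 4.1(a). □

## 5 Sharpness and examples

A method with residual vectors is not given their limit $u$. Once the problem is fixed, its $n$th output is a function $\Phi_n(\epsilon_1,\dots,\epsilon_n)$. We place no restriction on these functions, and they may depend on the problem in any way. Every closed affine hyperplane $C$ of a smooth space $E$ is a solution set of (1.2): take
$$E_1=E_2=E,\qquad A=I,\qquad B_1=N_C,\qquad B_2=0,\qquad T=I.\tag{5.1}$$

**Theorem 5.1** *For a smooth Banach space $E$, the following are equivalent.*

(i) *$E$ has property* (J).

(ii) *For every closed affine hyperplane $C$, the projection $\Pi_C$ is everywhere defined, and there are maps $\Phi_n:E^n\to E$ such that $\Phi_n(\epsilon_1,\dots,\epsilon_n)\to\Pi_Cu$ whenever $\epsilon_n\to u$.*

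*Proof* Assume (i), and apply Theorem 3.5 to (5.1) with $\sigma=1$ and fixed initial data. The resolvent pairs are unique, so $u_{n+1}$ is a function of $\epsilon_1,\dots,\epsilon_n$. This gives (ii). Now assume (ii).

*Step 1: $J$ is bijective.* For $\xi\in E^*\setminus\{0\}$, put $C_\xi=\{y:\langle\xi,y\rangle=\|\xi\|^q\}$. Its distance from the origin is $\|\xi\|^{q-1}$. Hence the minimizers of $D_p(0,y)=\frac1p\|y\|^p$ on $C_\xi$ are exactly the solutions of $Jy=\xi$. So $J$ is bijective and $\Pi_{C_\xi}0=J^{-1}\xi$.

Both $J$ and $J^{-1}$ are continuous at the origin, since $\|Jx\|=\|x\|^{p-1}$. We also note from (2.2) that, for a hyperplane $C$, we have $y=\Pi_Cx$ exactly when $y\in C$ and $Jx-Jy$ is constant on $C$.

*Step 2: $\Pi_C$ is continuous for every hyperplane $C$.* Let $v_k\to v$ and put $n_0=0$. Suppose that $\epsilon_1,\dots,\epsilon_{n_{k-1}}$ have been chosen. If this list is continued by the constant $v_k$, the outputs converge to $\Pi_Cv_k$. So there is $n_k>n_{k-1}$ such that, with $\epsilon_n=v_k$ for $n_{k-1}<n\le n_k$,
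$$\|\Phi_{n_k}(\epsilon_1,\dots,\epsilon_{n_k})-\Pi_Cv_k\|<1/k.$$
The sequence $\{\epsilon_n\}$ constructed in this way converges to $v$. Its outputs converge to $\Pi_Cv$, and hence $\Pi_Cv_k\to\Pi_Cv$.

*Step 3: $J$ is continuous.* Let $v_n\to v\ne0$ and $C=\ker Jv$. Then $z_n:=\Pi_Cv_n\to\Pi_Cv=0$. The functional $Jv_n-Jz_n$ vanishes on $C$, so it equals $r_nJv$ for a scalar $r_n$. Evaluating at $v_n$ gives
$$\|v_n\|^p-\langle Jz_n,v_n\rangle=r_n\langle Jv,v_n\rangle.$$
Thus $r_n\to1$, and $Jv_n=Jz_n+r_nJv\to Jv$.

*Step 4: $J^{-1}$ is continuous.* Let $\xi_n\to\xi\ne0$ and $v_n=J^{-1}\xi_n$. The sequence $\{v_n\}$ is bounded, so
$$\langle\xi,v_n\rangle=\|\xi_n\|^q+\langle\xi-\xi_n,v_n\rangle\to\|\xi\|^q.$$
For large $n$ we can therefore choose positive $r_n\to1$ with $z_n:=r_nv_n\in C_\xi$. Then $Jz_n=r_n^{p-1}\xi_n\to\xi$, so $w_n:=J^{-1}(Jz_n-\xi)\to0$. Since $Jw_n-Jz_n=-\xi$ is constant on $C_\xi$, we have $z_n=\Pi_{C_\xi}w_n$. By Step 2, $z_n\to J^{-1}\xi$, and hence $v_n\to J^{-1}\xi$. □

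**Example 5.2** Every $\ell_2$-sum of finite-dimensional, smooth, strictly convex spaces has (J). Indeed, $J_2$ and its inverse act block by block, are continuous on each block, and preserve the norm of each block. Since a convergent sequence has uniformly small tails, both maps are continuous.

In particular, Theorem 3.5 with rule (a) applies to the $\ell_2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_{k+1})$. This space contains the spaces $\ell_\infty^k$ with uniformly bounded distortion, so it has no equivalent uniformly convex norm (compare Day 1941).

**Example 5.3** We show that both the scheme (1.3) and rule (b) of Algorithm 3.1 can fail in a space with (J). Take $p=2$, $B_1=B_2=0$ and $\epsilon_n=u$. Let $\{\alpha_n\}\subset(0,\frac18]$ satisfy (C1), and put
$$\tau_n=1+\sum_{j<n}\alpha_j,\qquad m_k=\min\{\alpha_n:\tau_n<k+1\},\qquad\eta_k=2^{-k-1}m_k\qquad(k\ge1).$$
Choose $s_k\in(1,2]$ with $(m_k\eta_k)^{s_k-1}\ge\frac12$.

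*The space.* Let $E_1$ be the reflexive space whose dual is the $\ell_2$-sum of $\mathbb R$ and the planes $(\mathbb R^2,\|\cdot\|_{s_k})$. It has (J) by Example 5.2. Let $f_0$ be the unit vector of $\mathbb R$, and let $f_k,g_k$ be the coordinate vectors of the $k$th plane. On that plane,
$$J^{-1}(a,b)=\|(a,b)\|_{s_k}^{2-s_k}\big(|a|^{s_k-1}\operatorname{sgn}a,\ |b|^{s_k-1}\operatorname{sgn}b\big).\tag{5.2}$$

*The trajectory.* For integers $k\ge1$ and $0\le r\le1$, put $P(k+r)=\frac12((1-r)f_k+rf_{k+1})$. In the $\ell_1$-norm of the coordinates, which dominates the norm of $E_1^*$, this path has norm $\frac12$ and is $1$-Lipschitz. Define
$$Ju=4f_0+\sum_{k\ge1}\eta_kg_k,\qquad\xi_n=f_0+P(\tau_n),\qquad w_n=Ju-\xi_n-\frac{\xi_{n+1}-\xi_n}{\alpha_n}.$$
Then
$$\xi_{n+1}=\xi_n+\alpha_n(Ju-\xi_n-w_n).\tag{5.3}$$
The points $u_n:=J^{-1}\xi_n$ have the same coordinates as $\xi_n$. They are distinct and have first coordinate $1$, so no subsequence converges weakly to $0$.

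*The mapping.* Given any $\nu_n\in[\alpha_n,\frac18]$, put $\zeta_n=\xi_n-\nu_nw_n$. Define $Tu_n=J^{-1}\zeta_n$, and $Tx=0$ at all other points. The $f_0$-coordinate of $w_n$ is $3$, and its remaining part has norm at most $2$. Therefore
$$\|\zeta_n\|^2\le(1-3\nu_n)^2+(\|P(\tau_n)\|+2\nu_n)^2\le\|\xi_n\|^2-4\nu_n+13\nu_n^2\le\|\xi_n\|^2.$$
Hence $D_2(Tx,0)\le D_2(x,0)$ for all $x$.

For some $k\ge\lfloor\tau_n\rfloor$, the $f_k$-coordinate of $P(\tau_n)$ is at least $\frac14$. The $f_k$-coordinate of $\zeta_n$ is then at least $\frac14-\nu_n\ge\frac18$, and its $g_k$-coordinate has modulus $\nu_n\eta_k\ge m_k\eta_k$. By (5.2), the corresponding coordinate of $Tu_n$ has modulus at least $\frac1{16}$, while that of $u_n$ is zero. So
$$\|x-Tx\|\ge\min\{\|x\|,\tfrac1{16}\}\quad\text{for all }x.$$
Thus $\widehat F(T)=F(T)=\{0\}$, the mapping $T$ is relatively nonexpansive, and $\Omega=\{0\}$.

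*Failure of* (1.3). Take any parameters as in Theorem 1.1 with $\alpha_n\le\gamma_n/8$, and put $\nu_n=\alpha_n/\gamma_n$. Since $B_1=B_2=0$, the first line of (1.3) gives $x_n=u_n$. By (5.3),
$$\alpha_nJu+\beta_n\xi_n+\gamma_n\zeta_n=\xi_{n+1}.$$
So (1.3), started at $u_1$, generates $\{u_n\}$. This sequence has no weak cluster point in $\Omega$.

*Failure of rule* (b). Take $\ell=\mu=\frac12$ and an admissible sequence with $a_k\le\frac1{32}$. Use the construction with $\theta_n=a_{\lfloor(n+1)/2\rfloor}$ and $\alpha_n=\theta_n/2$. Let $|\cdot|$ be the Euclidean norm of the coordinates, so that $|\cdot|^2\le\|\cdot\|^2\le2|\cdot|^2$ on $E_1^*$.

Consider $\zeta=\xi_n-\nu w_n$ with $0<\nu\le\frac18$. Its $f_k$-coordinates with $k\ge1$ have absolute sum at most $1$. They vanish unless $k\ge\lfloor\tau_n\rfloor$, and for such $k$ we have $\eta_k\le\alpha_n$. Since $\|(a,b)\|_{s_k}^2\le a^2+b^2+2|ab|$, it follows that $0\le\|\zeta\|^2-|\zeta|^2\le2\nu\alpha_n$. Also
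$$V_2(\zeta,u_n)=\tfrac12|\zeta-\xi_n|^2+\tfrac12\big(\|\zeta\|^2-|\zeta|^2\big),$$
and hence
$$\tfrac12\nu|w_n|^2\le\nu^{-1}V_2(\xi_n-\nu w_n,u_n)\le\tfrac12\nu|w_n|^2+\alpha_n.$$
As $|w_n|\ge3$, the middle term is at most $\theta_n\|w_n\|^2$ for $\nu=\theta_n$, and at least $\theta_n\|w_n\|^2$ for $\nu=4\theta_n$. By continuity we can choose $\nu_n\in[\theta_n,4\theta_n]\subset[\alpha_n,\frac18]$ at which it equals $\theta_n\|w_n\|^2$.

By (2.5), rule (b) at the point $u_n$ gives $\rho_n=\theta_n\|w_n\|$ and $\rho_ne_n=\theta_nw_n$. If $t_n=(n+1)/2$, then by (5.3) the trial $h=\frac12$ produces $u_{n+1}$. It is accepted because $\|u_{n+1}-u_n\|\le\alpha_n=\mu\theta_n$. By induction, rule (b) generates $\{u_n\}$.

Thus the extra hypothesis attached to rule (b) in Theorem 3.5 cannot simply be deleted. For the same data, rule (a) converges strongly to $0$.
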